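# ORACLE SLOPE ESTIMATORS FROM ANY CONSISTENT DENOISER: BOUNDED SIGNALS IN REGULAR NOISE, AND NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai, Naik and Tsai (2000) proved that least squares on denoised variables is consistent whenever the denoisers are. We convert any consistent denoiser of the regressor into a root-$n$ consistent, asymptotically normal slope estimator. It is first-order equivalent to an oracle that uses the true regressor as an instrument, and no rate, linearity or stability of the denoiser is needed. The result holds when the regressor is bounded and its unknown error density is Hölder continuous in $L^1$ and overlaps its translates. This estimator solves minimax problems and is not meant for computation. For normal errors, only the mean and variance of the regressor need be bounded, and $O(\sqrt n)$ runs of the denoiser suffice. For arbitrary errors with finite variances, a closed-form correction has a remainder that is quadratic in the denoising errors. The overlap condition cannot be dropped, and rules that see only the raw and denoised data cannot uniformly improve on the quadratic remainder.

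*Key words and phrases:* Area theorem, cross-fitting, denoising, errors in variables, instrumental variables, minimax theorem.

## 1. Introduction

Measurement error in a regressor attenuates the ordinary least squares slope. When the true regressor and response vary with time in a structured way, as advertising exposure and awareness do, each series can be denoised before the fit. Cai, Naik and Tsai (2000) introduced this denoised least squares (DLS) estimator. Their Theorem 1 shows that it is consistent if the empirical variance of the true regressor has a positive finite limit and both denoisers have vanishing average squared error. The denoisers are otherwise arbitrary, but the theorem gives no rate and no limit law.

Later work obtains limit laws by assuming more about the denoiser. Cui, He and Zhu (2002) derived asymptotic distributions for kernel-denoised estimators. You and Zhou (2006) avoided undersmoothing through empirical likelihood, and You, Zhou and Zhu (2009) did so with a corrected estimator. These results concern bandwidth-based smoothers of a smooth signal.

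General learners have been studied for i.i.d. data. Split-sample instruments (Angrist and Krueger (1995)) and cross-fitting (Chernozhukov et al. (2018)) give efficiency without a rate, provided that the learner is consistent at fresh observations (Chen, Chen and Lewis (2021)). Chen, Syrgkanis and Austern (2022) dispense with splitting, but require error $o_p(n^{-1/4})$ and leave-one-out stability $o(n^{-1/2})$. The hypothesis of Cai, Naik and Tsai supplies none of these properties. It describes the denoiser only on the complete data set, and the denoiser may fail once an observation is withheld.

Our purpose is to show that this hypothesis on the denoiser is nevertheless enough to attain the oracle variance, for bounded signals in regular noise and for normal errors. The main step proves that the information lost by withholding a small fraction of the regressor's observations is repaid by the response. It adapts the area theorem of coding theory (Ashikhmin, Kramer and ten Brink (2004), Méasson, Montanari, Richardson and Urbanke (2009)). Related arguments on recovering a withheld symbol appear in Peleg, Sanderovich and Shamai (2005) and Reeves and Pfister (2024).

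Section 2 defines the estimators and states their properties. Section 3 gives two examples that limit further improvement, and Section 4 concludes. The proofs are in the Appendix.

## 2. Oracle-Equivalent Estimates

### 2.1. Model structure and estimates

We observe

$$x_i=\xi_i+\delta_i,\qquad y_i=\eta_i+\varepsilon_i,\qquad \eta_i=\alpha+\beta\xi_i,\qquad 1\le i\le n. \tag{2.1}$$

The vector $\xi$ is nonrandom and may change arbitrarily with $n$. The sequences $\{\delta_i\}$ and $\{\varepsilon_i\}$ are independent, and each is i.i.d. with mean zero. Their variances $\sigma_\delta^2$ and $\sigma_\varepsilon^2$ are positive and finite. The error laws and $(\alpha,\beta)$ are unknown and fixed. Put $e=\varepsilon-\beta\delta$ and $\sigma_e^2=\sigma_\varepsilon^2+\beta^2\sigma_\delta^2$.

For $a,b\in\mathbb R^n$, write $\langle a,b\rangle_n=n^{-1}\sum a_ib_i$, $|a|_n^2=\langle a,a\rangle_n$, $S_{ab}=\langle a,b\rangle_n-\bar a\bar b$ and $S_a^2=S_{aa}$. The denoised data are $x^*=H_x(x)$ and $y^*=H_y(y)$, where $H_x$ and $H_y$ are arbitrary Borel maps of $\mathbb R^n$ into itself, given for each $n$. Their errors are

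$$r_x=|x^*-\xi|_n,\qquad r_y=|y^*-\eta|_n .$$

The DLS slope is $\hat\beta^*=S_{x^*y^*}/S_{x^*}^2$.

An instrument $z\in\mathbb R^n$ gives the slope $\hat\beta(z)=S_{zy}/S_{zx}$, and an oracle would use $z=\xi$. We call an estimator $\hat\beta$ *oracle-equivalent* if it shares the oracle's expansion

$$\hat\beta-\beta=S_{\xi e}/S_\xi^2+o_p(n^{-1/2}). \tag{2.2}$$

We now build an instrument from $H_x$. All auxiliary random variables are independent of each other and of the data. Ties are broken by the smallest index, and ratios with zero denominator are set to zero. If $|S_{xy}|\le n^{-1/4}$, or if $n$ is so small that an index range below is empty, take $z=x^*$. Otherwise proceed in three steps.

**Step 1: predictors of withheld coordinates.** Let $w_i=1\{y_i+N_i>0\}$, where the $N_i$ are i.i.d. $N(0,1)$. Then $w_i$ is Bernoulli with mean $p(\xi_i)$, where $p(t)=E\Phi(\alpha+\beta t+\varepsilon_1)$.

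Enumerate the quadruples $(\Omega_j,B_j,g_j,q_j)$, $j\ge1$, in which $\Omega_j$ is a compact interval with rational endpoints, $B_j$ is a positive integer, $g_j$ belongs to a fixed countable dense subset of $L^1(\mathbb R)$, and $q_j$ is a polynomial with rational coefficients. Let $\Pi_j$ clip each coordinate to $\Omega_j$.

Consider triples $\theta=(\zeta,\tilde f,\tilde p)$, with $\zeta\in\Omega_j^n$, $\tilde f$ a density and $\tilde p:\Omega_j\to[0,1]$. Under $\theta$, all the $x_i$ and $w_i$ are independent, $x_i$ has density $\tilde f(\cdot-\zeta_i)$, and $w_i$ is Bernoulli with mean $\tilde p(\zeta_i)$. For $0<\kappa\le1/4$, let $\Theta_{j,\kappa}$ consist of the triples satisfying

$$\begin{gathered}\|\tilde f-g_j\|_1\le\kappa,\qquad \sup_{\Omega_j}|\tilde p-q_j|\le\kappa,\qquad \int\{t^2+(\log^+\tilde f(t))^2\}\tilde f(t)\,dt\le B_j,\\ E_\theta|\Pi_jH_x(x)-\zeta|_n^2\le\kappa^2 .\end{gathered} \tag{2.3}$$

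Let the random set $A$ contain each index independently with probability $1-\kappa$. A *predictor* is a Borel function $T$ of $(A,(x_i,w_i)_{i\in A})$ with values in $\Omega_j^n$. Its risk is

$$R(\theta,T)=\frac1{\kappa n}E_\theta\sum_{i\notin A}(T_i-\zeta_i)^2 .$$

Let $T^{j,\kappa}$ minimize $\sup_{\theta\in\Theta_{j,\kappa}}R(\theta,T)$. A minimizer exists, as shown in the Appendix. If the class is empty, take a constant predictor.

**Step 2: cross-fitting.** For each integer $l$ with $8\le K=2^l\le\log n$, put $\kappa=2/K$. Assign the indices independently and uniformly to groups $G_1,\dots,G_K$, and set $G_{K+1}=G_1$.

For each $k$, evaluate the predictors $T^{j,\kappa}$ with $A=(G_k\cup G_{k+1})^c$. Among those $j\le\log n$ with $\Omega_j\subset[-\log n,\log n]$, choose the one minimizing $\sum_{i\in G_{k+1}}(x_i-T_i^{j,\kappa})^2$. Its values on $G_k$ define the vector $z^{(l)}$ on $G_k$.

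**Step 3: the number of groups.** Let $\tilde\beta=\hat\beta(z^{(l)})$ for the $l$ that maximizes $|S_{z^{(l)}x}|$. Estimate $D_l=|z^{(l)}-\xi|_n^2$ by

$$\hat D_l=|z^{(l)}|_n^2-2\langle z^{(l)},x\rangle_n+\bar x^2+S_{xy}/\tilde\beta .$$

Take $z=z^{(\hat l)}$, where $\hat l$ minimizes $l^22^l|\hat D_l|$.

The final estimates are $\hat\beta=\hat\beta(z)$ and $\hat\alpha=\bar y-\hat\beta\bar x$. They involve no unknown constant, density or rate.

### 2.2. Oracle equivalence

The first two assumptions are those of Cai, Naik and Tsai (2000).

**Assumption 1.** $S_\xi^2\to\sigma_\xi^2\in(0,\infty)$.

**Assumption 2.** (a) $r_x=o_p(1)$. (b) $r_y=o_p(1)$.

**Assumption 3.**

(a) All $\xi_i$ lie in a fixed compact interval $\Omega_0$, of length $|\Omega_0|$.

(b) $\delta_1$ has a density $f$ with $\int|f(t+u)-f(t)|\,dt=O(|u|^\gamma)$ for some $\gamma\in(0,1]$.

(c) $\int\{f(t)f(t+u)\}^{1/2}dt>0$ whenever $|u|\le|\Omega_0|$.

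**Theorem 1.** *Under Assumptions 1, 2(a) and 3, the estimator $\hat\beta$ of Section 2.1 is oracle-equivalent. In particular,*

$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,V),\qquad V=\frac{\sigma_\varepsilon^2+\beta^2\sigma_\delta^2}{\sigma_\xi^2}.$$

*Moreover, $\hat\alpha-\alpha=\bar e-\bar\xi S_{\xi e}/S_\xi^2+o_p(n^{-1/2})$, and $S^2_{y-\hat\beta x}/S_{x^*}^2$ is consistent for $V$.*

**Remark 1.** Assumption 3 does not involve the denoiser or any smoothness of $\xi$, and it places no condition on $\varepsilon$. Part (b) holds for every density of bounded variation. Part (c) holds whenever $f$ is positive on a half-line. Normal, Laplace, logistic, centered exponential and finite-variance $t$ errors are therefore covered.

**Remark 2.** The DLS estimator itself has no rate under these assumptions. If $x^*=(1+\rho_n)\xi$ and $y^*=\eta$, then $\hat\beta^*=\beta/(1+\rho_n)$, and $\rho_n$ may tend to zero arbitrarily slowly.

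**Remark 3.** For normal errors, $V$ is the information bound even when $\xi$ is known up to an affine transformation. In that submodel $\beta$ is the ratio of the slopes in two independent normal regressions, and its Cramér–Rao bound is $\sigma_e^2/(nS_\xi^2)$. Root-$n$ estimation can be possible with no denoiser when the regressor is not normally distributed (Reiersøl (1950), Bickel and Ritov (1987)). The point of Theorem 1 is that it attains (2.2).

### 2.3. Computable estimates

For normal errors, the minimax problems can be replaced by runs of $H_x$. Let $N\sim N(0,I_n)$, and for $\tau=(a,b,c,s)$ put

$$z_\tau=H_x\{x+c(y-a\mathbf 1-bx)+sN\}.$$

For a trial slope $b$, let $c(b)=-S_{x,y-bx}/S^2_{y-bx}$. Let $\tau(b)$ be the point of $n^{-1/2}\mathbb Z^4$ nearest to

$$\big(\bar y-b\bar x,\ b,\ c(b),\ c(b)S_{y-bx}\big).$$

Call $b\in n^{-1/2}\mathbb Z$ *feasible* if

$$|b-\hat\beta(x^*)|\le1\qquad\text{and}\qquad|\hat\beta(z_{\tau(b)})-b|\le n^{-1/2}.$$

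Choose the feasible $\hat b$ minimizing $|z_{\tau(b)}-x^*|_n$, and set $\hat\beta_N=\hat\beta(z_{\tau(\hat b)})$. If no $b$ is feasible, use $\hat\beta(x^*)$. This takes at most $2\sqrt n+2$ runs of $H_x$.

**Theorem 2.** *Suppose that both errors are normal, $\bar\xi$ is bounded, and Assumptions 1 and 2(a) hold. Then all conclusions of Theorem 1 hold with $\hat\beta_N$ in place of $\hat\beta$.*

The construction uses the combination of $x$ and $y$ that is independent of $e$, as in Stefanski and Carroll (1987) and Moreira (2003). The rounding device is due to Le Cam (1960).

Under the original assumptions alone, consider the closed-form estimator

$$\hat\beta_C=\hat\beta^*+\frac{S_{x^*y}-S_{xy^*}}{S_{x^*}^2}.$$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\hat\beta_C-\beta=S_{\xi e}/S_\xi^2+o_p(n^{-1/2})+O_p(r_x^2+r_xr_y).$$

*Thus $\hat\beta_C$ is consistent, and it is oracle-equivalent if $r_x+r_y=o_p(n^{-1/4})$.*

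Correcting a denoised estimator is an idea found in You, Zhou and Zhu (2009). Theorem 3 gives an error bound for arbitrary denoisers, including wavelet thresholding with data-driven thresholds.

## 3. Sharpness Properties

### 3.1. An example with uniform errors

Let $\delta_i$ be uniform on $[-1,1]$. Theorem 1 applies whenever $|\Omega_0|<2$. At $|\Omega_0|=2$, Assumption 3(c) fails only for $u=\pm2$, and the conclusion is already unattainable.

**Proposition 1.** *Let $\delta_i$ be uniform on $[-1,1]$, $\varepsilon_i\sim N(0,1)$, $\alpha=0$, $\beta=1$ and $x_i^*=\operatorname{sign}(x_i)$. For every sequence of possibly randomized estimators based on $(x,y)$, there are signals $\xi\in\{-1,0,1\}^n$ with $S_\xi^2\to1$ and $r_x=O_p(n^{-1/4})$ for which (2.2) fails.*

The example concerns Assumption 2(a), which is the part used in Theorem 1. It makes no claim about Assumption 2(b).

### 3.2. An example with normal errors

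Theorems 1 and 2 use the map $H_x$, whereas Theorem 3 uses only the four vectors $x,y,x^*,y^*$. For rules of the latter kind, a quadratic remainder cannot be improved uniformly.

**Proposition 2.** *Let $0<s_n\le1$ with $s_n\to0$, and let $\hat\beta$ be any sequence of Borel functions of $(x,y,x^*,y^*)$. There are models (2.1) with normal errors and affine denoisers, in which $\beta,\sigma_\delta,\sigma_\varepsilon,S_\xi$ depend on $n$ and tend to one, such that*

$$r_x+r_y=O_p(s_n)\qquad\text{and}\qquad\liminf_nP(|\hat\beta-\beta|\ge s_n^2/6)\ge1/2 .$$

The proof of Theorem 3 applies unchanged to these models, so the orders match.

## 4. Conclusion

For bounded signals in regular noise, and for normal errors, in-sample consistency of a single denoiser suffices for inference with the oracle variance. The general estimator establishes what is attainable, while those of Section 2.3 can be computed directly. Their finite-sample behavior has not been studied here. We do not know whether Assumptions 3(a) and 3(b) can be removed, or whether polynomially many runs of the denoiser suffice for non-normal errors.

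## Appendix. The Proofs

### A.1. Two elementary facts

Let $h$ have i.i.d. centered entries with finite variance, and let $u$ be independent of $h$. Conditional Chebyshev bounds give

$$\langle u,h\rangle_n=n^{-1/2}|u|_nO_p(1),\qquad S_{uh}=n^{-1/2}S_uO_p(1). \tag{A.1}$$

Under Assumption 1, it follows that $S_{\xi e}=O_p(n^{-1/2})$ and $S_{xy}=\beta S_\xi^2+O_p(n^{-1/2})$.

Next let $z$ be any random vector with $|z-\xi|_n=o_p(1)$. Since $S_x=O_p(1)$, we have $S_{zx}=S_\xi^2+o_p(1)$. Also $\hat\beta(z)-\beta=S_{ze}/S_{zx}$ when $S_{zx}\ne0$, and $(\bar z-\bar\xi)\bar e=o_p(n^{-1/2})$. Hence

$$\hat\beta(z)-\beta=S_{\xi e}/S_\xi^2+o_p(n^{-1/2})+O_p(1)\langle z-\xi,e\rangle_n . \tag{A.2}$$

In particular, $\hat\beta(z)$ is consistent, by the Cauchy–Schwarz inequality.

### A.2. Predicting withheld coordinates

We use the following minimax theorem (Fan (1953)). Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If a real function $\phi$ on $X\times Y$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_X\sup_Y\phi=\sup_Y\min_X\phi$.

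The observation space of a predictor is a finite union of Euclidean spaces. Let $\mu$ be a probability measure equivalent to Lebesgue measure on each piece. The predictors form a closed, bounded, convex subset of $L^2(\mu;\mathbb R^n)$, which is therefore weakly compact. Each $R(\theta,\cdot)$ is convex. It is also norm-continuous, because predictors are bounded and $P_\theta\ll\mu$, and so it is weakly lower semicontinuous. Thus, for a nonempty class, $T^{j,\kappa}$ exists and

$$\sup_{\theta\in\Theta_{j,\kappa}}R(\theta,T^{j,\kappa})=\sup_\pi\min_T\int R(\theta,T)\,d\pi(\theta), \tag{A.3}$$

where $\pi$ ranges over finitely supported priors on $\Theta_{j,\kappa}$.

**Lemma 1.** *Suppose that $\beta\ne0$ and that Assumptions 2(a) and 3 hold. There are $C,\kappa_0>0$ such that, for each $\kappa\le\kappa_0$, some $j$ not depending on $n$ satisfies*

$$R\big((\xi,f,p),T^{j,\kappa}\big)\le C\kappa^{1+\gamma/4}\quad\text{for all large }n .$$

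*Proof.* Constants $C$ and $c_1$ below may depend on $f$, $p$, $\gamma$ and $\Omega_0$, but not on $n$, $\kappa$ or the prior.

*Choice of the class.* The integral in Assumption 3(c) is continuous in $u$. Hence there is an interval $\Omega\supset\Omega_0$ with rational endpoints such that the integral is at least some $\rho>0$ for $|u|\le|\Omega|$. Since $\beta\neq0$, each of $p$, $1-p$ and $|p'|$ is bounded and bounded away from zero on $\Omega$.

For $u>0$, the function $f_u(t)=u^{-1}\int_0^uf(t+s)\,ds$ satisfies $f_u\le1/u$ and $\|f-f_u\|_1\le Cu^\gamma$. On $\{f>2/u\}$ we have $f\le2(f-f_u)$, so $P\{f(\delta_1)>2/u\}\le Cu^\gamma$. It follows that $\int\{t^2+(\log^+f)^2\}f\le B$ for some integer $B$.

Let $\kappa\le\kappa_0=\rho^2/32$. Choose $j$ with $\Omega_j=\Omega$, $B_j=B$, $\|f-g_j\|_1\le\kappa$ and $\sup_\Omega|p-q_j|\le\kappa$. Since

$$E|\Pi_jx^*-\xi|_n^2\le E\min(r_x^2,|\Omega|^2)\to0,$$

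the true triple belongs to $\Theta_{j,\kappa}$ for large $n$. Every member of this class satisfies

$$\|\tilde f-f\|_1\le2\kappa,\qquad \sup_\Omega|\tilde p-p|\le2\kappa. \tag{A.4}$$

By (A.3), it suffices to bound the Bayes risk under an arbitrary finitely supported prior on the class. Let $\theta=(\zeta,\tilde f,\tilde p)$ be drawn from such a prior. All mutual informations $I(\theta;\cdot)$ are then finite.

*Interpolation.* For $t\in[0,1]$, give each index an independent random state. With probability $2\kappa t$ it displays nothing, with probability $t/2$ it displays $(x_i,w_i)$, and otherwise it displays $x_i$. Let $O^t$ record the states and displayed values, and let $O_{-i}^t$ omit index $i$. Put

$$J(t)=I(\theta;O^t),\qquad m(t)=\frac1n\sum_iE\operatorname{Var}(\zeta_i\mid O_{-i}^t).$$

Both are polynomials in $t$, being averages over state patterns. Differentiating the product of the state probabilities and applying the chain rule for information gives

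$$J'(t)=\sum_i\Big\{\tfrac12I(\theta;w_i\mid x_i,O_{-i}^t)-2\kappa I(\theta;x_i\mid O_{-i}^t)\Big\}. \tag{A.5}$$

We bound the total change of $J$ and then the two terms in (A.5). Twice we use the fact that $I(\theta;U\mid W)$ is at most the expected Kullback–Leibler divergence of the law of $U$ given $(\theta,W)$ from any reference law depending only on $W$.

*The total change.* We have $J(0)=I(\theta;x)$ and $J(1)\le I(\theta;x,w)$. Put $h=\Pi_jH_x(x)$, and take independent Bernoulli variables with means $p(h_i)$ as the reference law for $w$. The divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/\{b(1-b)\}$. By (2.3) and (A.4),

$$J(1)-J(0)\le I(\theta;w\mid x)\le C\sum_iE\{\tilde p(\zeta_i)-p(h_i)\}^2\le Cn\kappa^2 . \tag{A.6}$$

*The gain from $w_i$.* Pinsker's inequality, (A.4) and the lower bound on $|p'|$ give

$$\begin{aligned}I(\theta;w_i\mid x_i,O_{-i}^t)&\ge2E\operatorname{Var}\{\tilde p(\zeta_i)\mid x_i,O_{-i}^t\}\\&\ge\big(\min_\Omega|p'|\big)^2E\operatorname{Var}(\zeta_i\mid x_i,O_{-i}^t)-8\kappa^2 .\end{aligned}$$

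To remove $x_i$ from the conditioning, fix $O_{-i}^t$. Let $\pi_\theta$ be the posterior weights, $f_\theta$ the density of $x_i$ under $\theta$, and $\bar f=\sum\pi_\theta f_\theta$. Then

$$E\{\operatorname{Var}(\zeta_i\mid x_i,O_{-i}^t)\mid O_{-i}^t\}=\frac12\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}(\zeta_i-\zeta_i')^2\int\frac{f_\theta f_{\theta'}}{\bar f}.$$

For terms of positive weight, the Cauchy–Schwarz inequality and $\|\tilde f^{1/2}-f^{1/2}\|_2\le(2\kappa)^{1/2}$ yield

$$\int\frac{f_\theta f_{\theta'}}{\bar f}\ge\Big(\int\sqrt{f_\theta f_{\theta'}}\Big)^2\ge\big(\rho-2\sqrt{2\kappa}\big)^2\ge\rho^2/4 .$$

The preceding conditional expectation is therefore at least $(\rho^2/4)\operatorname{Var}(\zeta_i\mid O^t_{-i})$. Consequently, for some $c_1>0$,

$$\frac1{2n}\sum_iI(\theta;w_i\mid x_i,O_{-i}^t)\ge c_1m(t)-4\kappa^2 . \tag{A.7}$$

*The loss from hiding $x_i$.* For densities $P$ and $Q$ with $Q>0$, we have $P\log(P/Q)\le(P-Q)_+\{1+\log^+(P/Q)\}$ pointwise. Hence

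$$\mathrm{KL}(P\,\|\,Q)\le\|P-Q\|_1^{1/2}\Big[\int P\{1+\log^+(P/Q)\}^2\Big]^{1/2}.$$

Let $\mu_i=E(\zeta_i\mid O_{-i}^t)$ and $u=\zeta_i-\mu_i$, so that $|u|\le|\Omega|$. Take

$$P(s)=\tilde f(s-u),\qquad Q(s)=(1-\kappa)f(s)+\tfrac\kappa2\exp(-|s|).$$

Then $\|P-Q\|_1\le4\kappa+C|u|^\gamma$ and $\log^+(P/Q)\le\log^+P+\log(2/\kappa)+|s|$. By (2.3),

$$\mathrm{KL}(P\,\|\,Q)\le C\log(1/\kappa)\,(\kappa^{1/2}+|u|^{\gamma/2}).$$

Using $Q(\cdot-\mu_i)$ as the reference law for $x_i$, and then Jensen's inequality, we obtain

$$\frac1n\sum_iI(\theta;x_i\mid O_{-i}^t)\le C\log(1/\kappa)\{\kappa^{1/2}+m(t)^{\gamma/4}\}. \tag{A.8}$$

*Combining the bounds.* Young's inequality gives

$$C\kappa\log(1/\kappa)\,m^{\gamma/4}\le\tfrac12c_1m+C'\{\kappa\log(1/\kappa)\}^{4/(4-\gamma)} .$$

Both $4/(4-\gamma)$ and $3/2$ exceed $1+\gamma/4$. Thus (A.5), (A.7) and (A.8) imply

$$J'(t)/n\ge\tfrac12c_1m(t)-C\kappa^{1+\gamma/4}.$$

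Integrating and using (A.6) gives $\int_0^1m(t)\,dt\le C\kappa^{1+\gamma/4}$. So $m(t)\le2C\kappa^{1+\gamma/4}$ for some $t\in[1/2,1]$.

At this $t$, an index is hidden with probability at least $\kappa$. Hence $O_{-i}^t$ can be generated by random deletions from the predictor's observations at indices other than $i$. Given $i\notin A$, the posterior mean of $\zeta_i$ therefore has mean squared error at most $E\operatorname{Var}(\zeta_i\mid O_{-i}^t)$. Since $P(i\notin A)=\kappa$, the Bayes risk is at most $m(t)$. ∎

**Lemma 2.** *Under the assumptions of Lemma 1, $\min_l l^22^lD_l=o_p(1)$.*

*Proof.* Fix $l$ with $\kappa=2^{1-l}\le\kappa_0$, and let $j_0$ be given by Lemma 1. It is eligible in Step 2 for large $n$.

Fix $k$, and condition on $A=(G_k\cup G_{k+1})^c$ and the observations in $A$. For eligible $j$, put $d_{ji}=T_i^{j,\kappa}-\xi_i$, so that $|d_{ji}|\le2\log n$ for large $n$. Define

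$$\Lambda_j=\sum_{i\notin A}d_{ji}^2,\qquad U_j=\sum_{i\in G_k}d_{ji}^2,\qquad V_j=\sum_{i\in G_{k+1}}(d_{ji}^2-2d_{ji}\delta_i).$$

The selected index $\hat\jmath$ minimizes $V_j$. The indices outside $A$ are divided between $G_k$ and $G_{k+1}$ by fair coins that are independent of the errors. So $U_j$ and $V_j$ both have conditional mean $\Lambda_j/2$ and conditional variance $O(n\log^4n)$.

Let $\Delta$ be the largest absolute deviation of these variables from their conditional means. There are at most $2\log n$ of them, so $E\Delta=O(\sqrt n\log^3n)$. Moreover,

$$U_{\hat\jmath}\le V_{\hat\jmath}+2\Delta\le V_{j_0}+2\Delta\le\Lambda_{j_0}/2+3\Delta .$$

Take expectations, sum over $k$, and use $K\kappa/2=1$. Lemma 1 gives $\limsup_nED_l\le C\kappa^{1+\gamma/4}$. Therefore

$$\limsup_nE\min_{l'}l'^22^{l'}D_{l'}\le Cl^22^{-l\gamma/4}$$

for every large $l$. Let $l\to\infty$. ∎

### A.3. The proof of Theorem 1

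If $\beta=0$, then $S_{xy}=O_p(n^{-1/2})$, so $z=x^*$ with probability tending to one. Since $e=\varepsilon$ is independent of $x^*$, (A.1) and (A.2) give (2.2).

Now let $\beta\ne0$, so that Steps 1–3 are used with probability tending to one. Put $u^{(l)}=z^{(l)}-\xi$, and let $h$ be either $\delta$ or $e$. For the groups at level $l$, define

$$Y_{lk}=\sum_{i\in G_k}u_i^{(l)}h_i\Big/\Big\{\sum_{i\in G_k}(u_i^{(l)})^2\Big\}^{1/2}.$$

Given the partition, the values of $u^{(l)}$ on $G_k$ are independent of the errors in $G_k$. Thus $EY_{lk}^2\le\operatorname{Var}(h_1)$, and

$$W=\sum_ll^{-2}2^{-l}\sum_kY_{lk}^2=O_p(1).$$

By the Cauchy–Schwarz inequality, simultaneously for all $l$,

$$n\langle u^{(l)},h\rangle_n^2\le D_l\sum_kY_{lk}^2\le W\,l^22^lD_l . \tag{A.9}$$

We have $\max_l l^22^lD_l=O(\log^4n)$ deterministically. By (A.1) and (A.9), both $\langle z^{(l)},\delta\rangle_n$ and $S_{z^{(l)}e}$ are $O_p(n^{-1/2}\log^2n)$, uniformly in $l$. Lemma 2 implies $\max_l|S_{z^{(l)}x}|\ge\sigma_\xi^2+o_p(1)$. Hence $\tilde\beta-\beta=O_p(n^{-1/2}\log^2n)$, and so

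$$\bar x^2+S_{xy}/\tilde\beta=|\xi|_n^2+O_p(n^{-1/2}\log^2n).$$

It follows that $\max_ll^22^l|\hat D_l-D_l|=o_p(1)$. By the definition of $\hat l$ and Lemma 2,

$$\hat l^{\,2}2^{\hat l}D_{\hat l}\le\min_ll^22^lD_l+o_p(1)=o_p(1).$$

Thus $|z-\xi|_n=o_p(1)$, and (A.9) gives $\langle z-\xi,e\rangle_n=o_p(n^{-1/2})$. Now (A.2) proves (2.2).

The Lindeberg theorem applies to $\sum(\xi_i-\bar\xi)e_i$ because the weights are bounded. The intercept expansion follows from $\hat\alpha-\alpha=\bar e-(\hat\beta-\beta)\bar x$. Finally, $|S_{y-\hat\beta x}-S_e|\le|\hat\beta-\beta|S_x$ and $|S_{x^*}-S_\xi|\le r_x$, which proves consistency of the variance estimate. ∎

### A.4. The proof of Theorem 2

Let $c_0=\beta\sigma_\delta^2/\sigma_e^2$ and $\tau_0=(\alpha,\beta,c_0,c_0\sigma_e)$. For nonrandom $\tau=(a,b,c,s)$, the input to $H_x$ is

$$\xi+c\{(\alpha-a)\mathbf 1+(\beta-b)\xi\}+\nu_\tau,\qquad \nu_\tau=(1-cb)\delta+c\varepsilon+sN .$$

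At $\tau_0$, each coordinate of $\nu_\tau$ has variance $\sigma_\delta^2$ and is uncorrelated with $e$. We establish three facts.

(i) *If a random $b$ tends to $\beta$ in probability, then $|\tau(b)-\tau_0|=O_p(n^{-1/2}+|b-\beta|)$.*

Indeed, $y-bx=\alpha\mathbf 1+e-(b-\beta)x$, and $\bar x$ and $S_x$ are $O_p(1)$. The claim follows because $\bar e$, $S_e^2-\sigma_e^2$ and $S_{xe}+\beta\sigma_\delta^2$ are all $O_p(n^{-1/2})$.

(ii) *If a random lattice point satisfies $\tau-\tau_0=O_p(n^{-1/2})$, then $|z_\tau-\xi|_n=o_p(1)$.*

First let $\tau$ be nonrandom. Since $|\xi|_n$ is bounded, the input is normal with mean at bounded Euclidean distance from $\xi$ and covariance $\{\sigma_\delta^2+O(n^{-1/2})\}I_n$. Its law is contiguous to that of $x$, so Assumption 2(a) gives the claim. For each $M$, only boundedly many lattice points lie within $Mn^{-1/2}$ of $\tau_0$. A union bound gives the random case.

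(iii) *Uniformly over lattice points in a small fixed neighborhood of $\tau_0$,*

$$|\langle z_\tau-\xi,e\rangle_n|\le O_p(1)\,|z_\tau-\xi|_n\,(n^{-1/2}+|\tau-\tau_0|).$$

To see this, write $e=\rho_\tau\nu_\tau+e_\tau$, where $e_\tau$ is independent of $\nu_\tau$ and $|\rho_\tau|\le C|\tau-\tau_0|$. The contribution of $\rho_\tau\nu_\tau$ obeys the bound because $\sup_\tau|\nu_\tau|_n=O_p(1)$. Given $\nu_\tau$, the variable

$$Z_\tau=\sqrt n\langle z_\tau-\xi,e_\tau\rangle_n/|z_\tau-\xi|_n$$

is centered normal with variance at most $\sigma_e^2$. Therefore

$$P\Big\{\sup_\tau\frac{|Z_\tau|}{1+\sqrt n|\tau-\tau_0|}>M\Big\}\le\sum_\tau2\exp\Big\{-\frac{M^2(1+\sqrt n|\tau-\tau_0|)^2}{2\sigma_e^2}\Big\}.$$

The right side tends to zero as $M\to\infty$, uniformly in $n$. This proves (iii).

Let $b_0$ be the point of $n^{-1/2}\mathbb Z$ nearest to $\beta+S_{\xi e}/S_\xi^2$. By (i)–(iii) and (A.2), $\hat\beta(z_{\tau(b_0)})$ satisfies (2.2). The rounding error in $b_0$ is at most $n^{-1/2}/2$, and $\hat\beta(x^*)$ is consistent. Hence $b_0$ is feasible with probability tending to one. On that event, $z=z_{\tau(\hat b)}$ satisfies

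$$|z-\xi|_n\le|z_{\tau(b_0)}-x^*|_n+r_x=o_p(1).$$

So $\hat\beta_N$ is consistent, and by feasibility so is $\hat b$. Facts (i) and (iii) now give

$$\langle z-\xi,e\rangle_n=o_p(1)(n^{-1/2}+|\hat\beta_N-\beta|).$$

Substitution in (A.2) yields first $\hat\beta_N-\beta=O_p(n^{-1/2})$ and then (2.2). The leading term is exactly normal. The remaining assertions follow as in Section A.3. ∎

### A.5. The proof of Theorem 3

Put $u=x^*-\xi$ and $v=y^*-\eta$. When $S_{x^*}>0$, we have $S_{x^*}^2\hat\beta_C=S_{x^*y}+S_{u-\delta,y^*}$. Expanding gives the identity

$$S_{x^*}^2(\hat\beta_C-\beta)=S_{\xi e}+S_{u\varepsilon}-S_{v\delta}+S_{uv}-\beta S_u^2 .$$

The vector $u$ is independent of $\varepsilon$, and $v$ is independent of $\delta$. By (A.1), $S_{u\varepsilon}$ and $S_{v\delta}$ are $o_p(n^{-1/2})$. Finally, $|S_{uv}|\le r_xr_y$, $S_u^2\le r_x^2$ and $S_{x^*}^2=S_\xi^2+o_p(1)$. ∎

### A.6. The proofs of Propositions 1 and 2

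*Proof of Proposition 1.* Let $\Xi_n$ consist of the $\xi\in\{-1,0,1\}^n$ with at most $2\sqrt n$ zeros and $|\bar\xi|\le n^{-1/4}$. Along any sequence from these sets, $S_\xi^2\to1$ and $r_x^2\le2n^{-1/2}$ almost surely. Suppose that (2.2) holds along every such sequence. Choosing worst-case sequences shows that, uniformly over $\Xi_n$,

$$\sqrt n(\hat\beta-1)=n^{-1/2}\sum_i\xi_ie_i+o_p(1). \tag{A.10}$$

Under $P_0$, draw the $\xi_i$ independently and uniformly from $\{-1,1\}$. Under $P_1$, also replace each by zero independently with probability $n^{-1/2}$. Both laws give $\Xi_n$ probability tending to one, so (A.10) holds under both. Consider the statistic

$$T_n=\sqrt n(\hat\beta-1)-n^{-1/2}\sum_i\operatorname{sign}(x_i)(y_i-x_i).$$

Under $P_0$, $T_n\to0$ in probability. Under $P_1$,

$$T_n=-n^{-1/2}\sum_{i:\xi_i=0}\operatorname{sign}(\delta_i)(\varepsilon_i-\delta_i)+o_p(1)\xrightarrow{p}E|\delta_1|=\tfrac12 .$$

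Let $\varphi$ be the standard normal density. Under $P_0$, one pair has density $p_0=\varphi(y-\operatorname{sign}x)/4$ on $|x|\le2$. Given $\xi_i=0$, its density is $q=\varphi(y)/2$ on $|x|\le1$. Since $\int q^2/p_0=2\exp(1)$, the likelihood ratio of the data has second moment

$$\big[1+\{2\exp(1)-1\}/n\big]^n=O(1)$$

under $P_0$. The data law under $P_1$ is thus contiguous to that under $P_0$, also after adding independent randomization. This contradicts the two limits of $T_n$. ∎

*Proof of Proposition 2.* We extend the classical non-identifiability of the normal model (Reiersøl (1950)) to four variables. Write $s=s_n$, let $\omega\in\{0,s^2/2\}$, and put

$$\omega'=\frac{\omega}{1+\omega},\qquad\alpha=0,\qquad\beta=\frac1{1+\omega}.$$

Independently, draw $\xi_i\sim N(0,1+\omega)$ and centered normal pairs $(\delta_i,u_i)$ and $(\varepsilon_i,v_i)$ with covariance matrices

$$\begin{pmatrix}1-\omega&-\omega\\-\omega&s^2-\omega\end{pmatrix},\qquad\begin{pmatrix}1+\omega'&\omega'\\\omega'&s^2+\omega'\end{pmatrix}.$$

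Both matrices are nonnegative definite. Set $x^*=\xi+u$ and $y^*=\beta\xi+v$.

For either value of $\omega$, the vector $(x_i,y_i,x_i^*,y_i^*)$ is centered normal, with variances $2,2,1+s^2,1+s^2$ and all covariances equal to one. The two slopes differ by at least $s^2/3$. Hence $P(|\hat\beta-\beta|\ge s^2/6)\ge1/2$ for one of the two values.

For that value, write $u=c\delta+u^\circ$ and $v=c'\varepsilon+v^\circ$, with $(u^\circ,v^\circ)$ independent of $(\xi,\delta,\varepsilon)$. Here $c$ and $c'$ are $O(s^2)$. Conditioning on $(\xi,u^\circ,v^\circ)$ gives a model (2.1) with the affine denoisers

$$H_x(x)=cx+(1-c)\xi+u^\circ,\qquad H_y(y)=c'y+(1-c')\eta+v^\circ .$$

With probability tending to one, $|S_\xi^2-1-\omega|\le n^{-1/4}$ and $|u^\circ|_n+|v^\circ|_n\le4s$. Some realization with these properties therefore has conditional error probability at least $1/2-o(1)$. These realizations give the required models. ∎

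## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* **13**, 225-235.

Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory* **50**, 2657-2673.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15**, 513-540.

Cai, Z., Naik, P. A. and Tsai, C.-L. (2000). Denoised least squares estimators: an application to estimating advertising effectiveness. *Statist. Sinica* **10**, 1231-1241.

Chen, J., Chen, D. L. and Lewis, G. (2021). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

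Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**, C1-C68.

Cui, H., He, X. and Zhu, L. (2002). On regression estimators with de-noised variables. *Statist. Sinica* **12**, 1191-1205.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42-47.

Le Cam, L. (1960). Locally asymptotically normal families of distributions. *Univ. California Publ. Statist.* **3**, 37-98.

Méasson, C., Montanari, A., Richardson, T. and Urbanke, R. (2009). The generalized area theorem and some of its consequences. *IEEE Trans. Inform. Theory* **55**, 4793-4821.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* **71**, 1027-1048.

Peleg, M., Sanderovich, A. and Shamai, S. (2005). On extrinsic information of good codes operating over discrete memoryless channels. arXiv:cs/0504028.

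Reeves, G. and Pfister, H. D. (2024). Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Trans. Inform. Theory* **70**, 920-949.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375-389.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* **74**, 703-716.

You, J. and Zhou, X. (2006). Empirical likelihood in a regression model with noised variables. *J. Statist. Plann. Inference* **136**, 3478-3497.

You, J., Zhou, X. and Zhu, L. (2009). Inference on a regression model with noised variables and serially correlated errors. *J. Multivariate Anal.* **100**, 1182-1197.
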